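\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hyp}{\mathrm{Hyp}}

\title{Local Search for Multi-Attribute Proportional Representation:\\
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local search for choosing $k$ candidates whose values on $p$ attributes
should match given target proportions. Throughout, the attributes are binary and
the targets are multiples of $1/k$. The main theorem of Lang and Skowron states
that, with swaps of at most two candidates, the additive error is at most
$\frac{\ln(k/2)}{2\ln(k/2)-1}(1+\frac6k)p$, which tends to $p/2$. We replace
their analysis with a short computation of the expected effect of one random
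swap. It bounds the error by $6p/11$, and by a slightly smaller quantity that is
attained for every even $k\ge6$. The original statement is therefore false for
large $k$. We prove it for exactly those $k$ for which it is true, namely
$k\le1185$ with $k\ne3$. If swaps of three candidates are allowed, the same
argument gives the original bound for all $k\ge4$.
\end{abstract}

\section{Introduction}

Suppose that a journal needs two editors. It wants one theorist and one
experimentalist, one junior and one senior person, and it would like both to
speak French. There are four candidates:
\begin{center}
\begin{tabular}{c|ccc}
Name & Field & Age & French\\ \hline
Alice & theory & junior & no\\
Adam & experiments & senior & no\\
Beth & theory & senior & yes\\
Boris & experiments & junior & yes
\end{tabular}
\end{center}
Beth and Boris meet all the requirements. Yet if the journal starts from Alice
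and Adam, no replacement of one person helps: each gains a French speaker, but
upsets the balance of either field or age. This is the smallest case of an
example of Lang and Skowron~\cite{LS}, who asked how far from optimal a committee
can be if no replacement of at most $\ell$ members improves it.

Their main technical result concerns $\ell=2$. For committees of size $k$, with
$p$ binary attributes and targets that are multiples of $1/k$, it
states~\cite[Theorem~5]{LS} that the additive error of local search is at most
\begin{equation}\label{eq:claim}
\beta_k\,p,\qquad\text{where}\quad
\beta_k=\frac{\ln(k/2)}{2\ln(k/2)-1}\Big(1+\frac6k\Big).
\end{equation}
The argument matches the members of the current committee with those of an
optimal one, groups the matched pairs greedily, and counts cancellations with the
help of two auxiliary lemmas.

In this paper we choose the outgoing and the incoming candidates independently at
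random. By linearity of expectation the attributes can then be treated one at a
time, and what remains is a calculation with a random variable taking three
values. Under the same assumptions as above, we obtain the following.
\begin{itemize}
\item For $\ell=2$ the error is at most $\frac6{11}p$. For $k\ge6$ the same proof
gives a slightly better bound, which is the exact worst case when $k$ is even.
\item Since $\beta_k\to\frac12<\frac6{11}$, \emph{the theorem of~\cite{LS} is false
as stated}, and so it cannot be proved for all $k$. Our bound implies it for
$4\le k\le1185$. It is trivial for $k\le2$, and it fails for every other $k$.
\item For $\ell=3$ the bound~\eqref{eq:claim} holds for all $k\ge4$. More generally,
for each fixed $\ell$ we find the limit, as $k\to\infty$, of the worst-case error
per attribute.
\end{itemize}
The proofs for $\ell=2$ use no outside results.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the
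upper bound, the matching instances, and the comparison with~\eqref{eq:claim}.
Section~\ref{sec:related} covers earlier work and locates a faulty step in the
original argument. Larger swaps are treated in Section~\ref{sec:ext}, and
Section~\ref{sec:concl} lists some remaining questions.

\section{Preliminaries: The Multi-Attribute Model}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. An instance consists of a set
$C$ of candidates, binary attributes $X_1,\dots,X_p\colon C\to\{0,1\}$, a
committee size $k$, and a target distribution $(\pi_i^0,\pi_i^1)$ for each
$i\in[p]$. We assume that the distributions are \emph{natural}, meaning that every
$k\pi_i^j$ is an integer. A \emph{committee} is a $k$-element set $A\subseteq C$,
and $r_i^j(A)$ is the fraction of its members on which $X_i$ equals $j$. The
\emph{multi-attribute Hamilton rule} selects a committee minimising
\[
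f(A)=\sum_{i,j}\big|r_i^j(A)-\pi_i^j\big|=\frac2k\sum_{i=1}^p|e_i(A)|,
\qquad\text{where}\quad e_i(A)=k\big(r_i^1(A)-\pi_i^1\big).
\]
The \emph{excess} $e_i(A)$ is an integer between $-k$ and $k$. It changes sign if
the two values of $X_i$ exchange names.

\begin{definition}
A \emph{swap of size $j$} replaces $j$ members of a committee with $j$
non-members. A committee $A$ is \emph{$\ell$-locally optimal} if no swap of size
at most $\ell$ decreases $f$. The \emph{error} of $A$ is $f(A)-f(A^*)$, where
$A^*$ is a committee minimising $f$.
\end{definition}

The local search algorithm of~\cite{LS} starts from a random committee and makes
improving swaps of size at most $\ell$ while it can. Every committee is a possible
starting point, so the possible outputs are exactly the $\ell$-locally optimal
committees. Thus the algorithm is an \emph{$\alpha$-additive approximation} if and
only if all such committees have error at most $\alpha$. It makes at most $pk$
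swaps, because each one decreases the integer $\sum_i|e_i(A)|$.

Finally, $\Hyp(n,t,\ell)$ is the distribution of $|S\cap[t]|$ for a uniformly
random $\ell$-element set $S\subseteq[n]$. Its mean is $\ell t/n$.

\section{Approximating the Hamilton Rule by Local Search}\label{sec:main}

\subsection{A Random Swap}\label{sec:swap}

Let $A$ be $\ell$-locally optimal and let $A^*$ be optimal. Put
\[
n=|A\setminus A^*|,\qquad d_i=|e_i(A)|,\qquad g_i=d_i-|e_i(A^*)|,\qquad
G=\sum_i g_i .
\]
The error of $A$ is $2G/k\ge0$, and $g_i\le d_i\le k$. If $n\le\ell$, then $A^*$
is within one swap of $A$ and the error is zero. We therefore assume that
$\ell<n\le k$.

Choose $\ell$-element sets $S\subseteq A\setminus A^*$ and
$T\subseteq A^*\setminus A$ uniformly and independently, and let
\[
\Delta_i=\E\,\big|e_i((A\setminus S)\cup T)\big|-d_i .
\]
The swap covers a fraction $\ell/n$ of the way to $A^*$. The next lemma says that
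it collects the same fraction of the gain $g_i$, up to a loss caused by sampling.

\begin{lemma}\label{lem:swap}
For each $i\in[p]$ there is $t\in\{0,\dots,n\}$ such that, for independent
$H,H'\sim\Hyp(n,t,\ell)$,
\[
\Delta_i\le-\frac{\ell}{n}\,g_i+\eta_i,\qquad\text{where}\quad
\eta_i=2\,\E\big(\min(H,\ell-d_i)-H'\big)^+ .
\]
\end{lemma}

\begin{proof}
Write $d=d_i$, and name the values of $X_i$ so that $e_i(A)=d$. Let $a$ and $b$ be
the numbers of candidates with value $1$ in $A\setminus A^*$ and in
$A^*\setminus A$, respectively, and set $t=\max(b,a-d)$. Number each of these two
sets from $1$ to $n$, listing the candidates with value $1$ first. Let $S_u$ and
$T_u$ count the members of $S$ and of $T$ whose number is at most $u$. The
identity $|x|=x+2(-x)^+$ gives
\begin{align*}
g_i&=d-|d-a+b|=a-b-2(t-b),\\
\Delta_i&=\E|d-S_a+T_b|-d=\tfrac{\ell}{n}(b-a)+2\,\E(S_a-d-T_b)^+ .
\end{align*}
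Since $a\le t+d$ and $S_a\le\ell$, we have $S_a-d\le\min(S_t,\ell-d)$. Since
$b\le t$, we have $T_b\le T_t$. Hence
\[
(S_a-d-T_b)^+\le\big(\min(S_t,\ell-d)-T_t\big)^++(T_t-T_b).
\]
Taking expectations, with $H=S_t$ and $H'=T_t$, we get
$\Delta_i\le\frac{\ell}{n}\big(b-a+2(t-b)\big)+\eta_i=-\frac{\ell}{n}g_i+\eta_i$.
\end{proof}

Local optimality implies $\sum_i\Delta_i\ge0$. As $G\ge0$ and $n\le k$, summing
the lemma over the attributes yields
\begin{equation}\label{eq:sum}
\frac{\ell G}{k}\le\frac{\ell G}{n}\le\sum_i\eta_i .
\end{equation}

\subsection{Swaps of Size Two}

For $k\ge2$ define
\[
\theta_k=\frac{k}{2(k-1)},\qquad c_k=1-\theta_k^2,\qquad
\rho_k=\frac{2c_k}{2+c_k}=\frac{2(k-2)(3k-2)}{11k^2-24k+12}.
\]
As $k$ grows, $\theta_k$ decreases to $\frac12$, $c_k$ increases to $\frac34$, and
$\rho_k$ increases to $\frac6{11}$.

\begin{lemma}\label{lem:two}
If $H,H'\sim\Hyp(n,t,2)$ are independent and $\delta=2t/n-1$, then
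\[
\E|H-H'|=1-\delta^2-\theta_n^2(1-\delta^2)^2 .
\]
\end{lemma}

\begin{proof}
Let $q_j=\Pr(H=j)$. Then $q_2-q_0=\E H-1=\delta$ and
$q_1=\frac{2t(n-t)}{n(n-1)}=\theta_n(1-\delta^2)$. The quantity $|H-H'|$ counts
how many of the points $\frac12,\frac32$ separate $H$ from $H'$. Thus
\[
\E|H-H'|=2q_0(1-q_0)+2q_2(1-q_2)=1-(q_2-q_0)^2-q_1^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:two}
For binary attributes and natural distributions, every $2$-locally optimal
committee has error at most $\frac6{11}p$. If $k\ge6$, its error is at most
$\rho_kp$.
\end{theorem}

\begin{proof}
We use Section~\ref{sec:swap} with $\ell=2$, so $3\le n\le k$. Take
$\theta=\frac12$ for the first statement and $\theta=\theta_k$ for the second, and
let $c=1-\theta^2$. In both cases $\theta\le\theta_n$ and $\theta^2\le\frac12$.
Also $c(1-\frac1k)\ge\frac12$, since the left side is at least
$\frac34\cdot\frac23$ in the first case and at least $\frac{16}{25}\cdot\frac56$
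in the second. We check that $\eta_i\le c(1-d_i/k)$ for every $i$.
\begin{enumerate}
\item If $d_i\ge2$, then $\eta_i=0$.
\item If $d_i=1$, then $\eta_i=2\Pr(H\ge1)\Pr(H=0)\le\frac12\le c(1-\frac1k)$.
\item If $d_i=0$, then by symmetry and Lemma~\ref{lem:two},
\[
\eta_i=\E|H-H'|\le1-\delta^2-\theta^2(1-2\delta^2)\le c .
\]
\end{enumerate}
Since $g_i\le d_i$, inequality~\eqref{eq:sum} gives $2G/k\le c(p-G/k)$. Hence the
error $2G/k$ is at most $\frac{2c}{2+c}p$, which equals $\frac6{11}p$ in the first
case and $\rho_kp$ in the second.
\end{proof}

\subsection{A Matching Lower Bound}

The proof shows what a bad instance should look like. Each attribute should either
be as far from its target as possible, or be on target and split the candidates
evenly. We take all such splits.

\begin{proposition}\label{prop:lower}
Let $1\le\ell<k$ and $h=\lfloor k/2\rfloor$. For $j\in[\ell]$ let
$\mu_j=\E|H-H'|$, where $H,H'\sim\Hyp(k,h,j)$ are independent, and let
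$\lambda=\min_{j\in[\ell]}\mu_j/j$. There is an instance with committee size $k$,
binary attributes and natural distributions in which some $\ell$-locally optimal
committee has error $\frac{2\lambda}{1+\lambda}p$.

For $\ell=2$ this error is at least $\rho_kp$ if $k$ is even, and at least
$(\rho_k-k^{-2})p$ if $k$ is odd.
\end{proposition}

\begin{proof}
Let $C$ be the union of two disjoint $k$-element sets $A$ and $B$. There are two
kinds of attributes.
\begin{itemize}
\item For each pair of $h$-element sets $P\subseteq A$ and $Q\subseteq B$, take $w$
copies of the attribute that equals $1$ exactly on $P\cup Q$, with target
$\pi^1=h/k$. Let $N=w\binom kh^2$ be the number of these attributes. We choose
$w\ge1$ so that $\lambda N$ is an integer, which is possible as $\lambda$ is
rational.
\item Take $\lambda N$ copies of the attribute that equals $1$ exactly on $B$, with
target $\pi^1=1$.
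\end{itemize}
Then $p=(1+\lambda)N$, $f(B)=0$ and $f(A)=2\lambda N$, so $A$ has the stated error.

Consider a swap of size $j\le\ell$ that replaces $S\subseteq A$ with
$T\subseteq B$. On an attribute of the first kind, $|e_i|$ changes from $0$ to
$\big||T\cap Q|-|S\cap P|\big|$. For a uniformly random pair $(P,Q)$, the two
intersection sizes are independent with distribution $\Hyp(k,h,j)$. These changes
therefore add up to $N\mu_j$. On each attribute of the second kind, $|e_i|$ drops
by $j$. The total change is $N(\mu_j-\lambda j)\ge0$, so $A$ is $\ell$-locally
optimal.

Now let $\ell=2$ and $\delta=2h/k-1$, so that $\delta^2$ is $0$ for even $k$ and
$k^{-2}$ for odd $k$. We have $2\mu_1=1-\delta^2\ge c_k-\delta^2$, and
$\mu_2\ge c_k-\delta^2$ by Lemma~\ref{lem:two}. Thus
$2\lambda\ge c_k-\delta^2>0$. The function $\varphi(x)=2x/(2+x)$ is increasing
with slope at most $1$ for $x\ge0$, and so
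$\frac{2\lambda}{1+\lambda}=\varphi(2\lambda)\ge\varphi(c_k)-\delta^2
=\rho_k-\delta^2$.
\end{proof}

For large $k$ and $\ell=2$, about $\frac8{11}$ of the attributes are of the first
kind. A swap of size two costs about $\frac34$ on each of them on average, and
gains $2$ on each of the others. The effects cancel, as
$\frac8{11}\cdot\frac34=\frac3{11}\cdot2$.

\subsection{The Bound of Lang and Skowron}

\begin{theorem}\label{thm:range}
Fix $k\ge1$. Local search with $\ell=2$ is a $\beta_kp$-additive approximation on
all instances with committee size $k$, binary attributes and natural distributions
if and only if $k\le1185$ and $k\ne3$.
\end{theorem}

\begin{proof}
For $k\le2$ the error is zero and $\beta_k\ge0$. For $k=3$ the bound fails for the
trivial reason that $\beta_3<0$. For $k=4,5$ it holds because $\beta_k>2$.

For $k\ge4$ both factors of $\beta_k$ are positive and decreasing, whereas
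$\rho_k$ and $\rho_k-k^{-2}$ are increasing. It therefore suffices to evaluate them
at two points. To seven decimal places,
\[
\begin{array}{c|ccc}
k&\ln(k/2)&\beta_k&\rho_k\\ \hline
1185&6.3843509&0.5452323&0.5452311\\
1186&6.3851944&0.5452239&0.5452312
\end{array}
\]
The first row gives $\rho_k<\beta_k$ for $6\le k\le1185$, so the bound holds by
Theorem~\ref{thm:two}. As $1186^{-2}<10^{-6}$, the second row gives
$\beta_k<\rho_k-k^{-2}$ for all $k\ge1186$, so the bound fails by
Proposition~\ref{prop:lower}.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{The Original Analysis}

The model, the algorithm and the question are due to Lang and Skowron~\cite{LS}.
Besides~\eqref{eq:claim}, they give the upper bound $p$ for $\ell=1$, and examples
for the lower bounds $\frac23p$ when $\ell=1$ and $\frac27p$ when $\ell=2$. We take
from them the accounting of gains attribute by attribute, and the distinction
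between attributes that are on target, off by one, or further away. Their examples
also use balanced attributes to block progress on a violated one, and
Proposition~\ref{prop:lower} is a symmetrised form of that idea. We know of no
other analysis of this algorithm and of no earlier correction.

Their proof of~\eqref{eq:claim} relies on~\cite[Lemma~3]{LS}. That lemma asserts
that real numbers $x_i,y_i,A_i$, $i\in[n]$, with
\[
x_i\ge\frac{A_i}{2n-2(i-1)},\qquad
y_i\ge\frac{x_i}{2n-2(i-1)-1},\qquad
A_i\ge A_{i-1}-2x_{i-1}\quad(i\ge2)
\]
satisfy $\sum_iy_i\ge|A_1|\ln n/(4n)$. It is derived by assuming that the minimum
of $\sum_iy_i$ is reached when all constraints are tight. However, take $A_1=1$,
$x_1=\frac12$, $y_1=\frac1{4n-2}$, and let all other variables be zero. The
constraints hold, and the conclusion fails for every $n\ge4$. This lemma is the
source of the logarithm in~\eqref{eq:claim}.

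\subsection{Averaging over Swaps}

Adding up local optimality conditions over a family of swaps towards an optimal
solution is a standard technique. See Arya et al.~\cite{Arya} for facility
location, and Cohen-Addad et al.~\cite{CA} for an analysis with randomly chosen
swaps. In committee elections, Aziz et al.~\cite{AzizEtAl} average over swaps to
analyse a local search variant of Proportional Approval Voting. The ingredient
specific to our problem is the comparison in Lemma~\ref{lem:swap}, which reduces
each attribute to two identically distributed samples.

\subsection{Committees with Diversity Constraints}

Bredereck et al.~\cite{Bredereck} and Celis, Huang and Vishnoi~\cite{Celis} study
the maximisation of a committee score subject to quotas on attributes, and
Aziz~\cite{Aziz} considers soft quotas. These are different optimisation problems,
and we do not use their results.

\section{Discussion of an Extension to Larger Swaps}\label{sec:ext}

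Lang and Skowron ask whether larger values of $\ell$ improve the guarantee.
Inequality~\eqref{eq:sum} holds for every $\ell$, so we only need a substitute for
Lemma~\ref{lem:two}. Let $\gamma_\ell=\binom{2\ell}{\ell}4^{-\ell}$. This sequence
is decreasing, and $\gamma_\ell\sim1/\sqrt{\pi\ell}$ by Stirling's formula. The
following lemma is proved in the appendix.

\begin{lemma}\label{lem:general}
If $H,H'\sim\Hyp(n,t,\ell)$ are independent, then $\E|H-H'|\le\ell\gamma_\ell$. For
fixed $\ell$ and $t=\lfloor n/2\rfloor$, the left side tends to $\ell\gamma_\ell$
as $n\to\infty$.
\end{lemma}

\begin{theorem}\label{thm:general}
For binary attributes, natural distributions and any $\ell\ge1$, every
$\ell$-locally optimal committee has error at most
\[
\frac{2\gamma_\ell}{1+\gamma_\ell}\Big(1+\frac{\ell-1}{k}\Big)p .
\]
For fixed $\ell$, the worst-case ratio of the error to $p$ tends to
$\frac{2\gamma_\ell}{1+\gamma_\ell}$ as $k\to\infty$.
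\end{theorem}

\begin{proof}
We use the notation of Section~\ref{sec:swap}. If $d_i\ge\ell$, then $\eta_i=0$.
Otherwise $g_i\le\ell-1$ and $\eta_i\le\E|H-H'|\le\ell\gamma_\ell$. In both cases
$\eta_i\le\ell\gamma_\ell\big(1+\frac{\ell-1-g_i}{k}\big)$. By~\eqref{eq:sum},
\[
\frac Gk\le\gamma_\ell\Big(\big(1+\tfrac{\ell-1}{k}\big)p-\frac Gk\Big),
\]
which rearranges to the stated bound on $2G/k$. For the limit, apply
Proposition~\ref{prop:lower}. By Lemma~\ref{lem:general} we have
$\mu_j/j\to\gamma_j$ for each $j\in[\ell]$, and hence $\lambda\to\gamma_\ell$.
\end{proof}

For $\ell=1,2,3$ the limiting constants are $\frac23$, $\frac6{11}$ and
$\frac{10}{21}$. In particular, the example of~\cite{LS} for $\ell=1$ is a worst
case. For $\ell=3$ and every $k\ge4$ we have
\[
\tfrac{10}{21}\big(1+\tfrac2k\big)<\tfrac12\big(1+\tfrac6k\big)<\beta_k ,
\]
so swaps of size three achieve~\eqref{eq:claim}. The left side is at most $\frac12$
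once $k\ge40$, and smaller committees can be enumerated. Thus, for binary
attributes and natural distributions, error $p/2$ can still be guaranteed in
polynomial time.

\section{Conclusion}\label{sec:concl}

For binary attributes and natural distributions, one random swap suffices to analyse
local search for the multi-attribute Hamilton rule. With swaps of size two, the best
constant valid for all $k$ is $\frac6{11}$, and our bound implies that of Lang and
Skowron whenever the latter is true.

Our results, like theirs, concern the worst local optimum. We have not determined
the expected error from a uniformly random start. The instances of
Proposition~\ref{prop:lower} also have at least exponentially many attributes in
terms of $k$, and it would be useful to know how few are needed to come close to
the worst case.

\appendix
\section{Proof Omitted from the Main Text}

\begin{proof}[Proof of Lemma~\ref{lem:general}]
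We use a theorem of Hoeffding~\cite[Theorem~4]{Hoeffding}: if $Y$ and $Z$ are the
sums of $\ell$ numbers drawn uniformly from the same finite population, without and
with replacement respectively, then $\E\psi(Y)\le\E\psi(Z)$ for every continuous
convex function $\psi$. Applying it to $H$ and then to $H'$ gives
$\E|H-H'|\le\E|Z-Z'|$, where $Z$ and $Z'$ are independent binomial variables with
parameters $\ell$ and $x=t/n$.

The difference $Z-Z'$ is a sum of $\ell$ independent symmetric variables with values
in $\{-1,0,1\}$, each of which is nonzero with probability $2x(1-x)\le\frac12$.
Since $|z|\le\frac12(|z-1|+|z+1|)$, raising these probabilities to $\frac12$ one at
a time does not decrease the expected absolute value of the sum. We may therefore
assume that $x=\frac12$. Then $Z+(\ell-Z')$ is binomial with parameters $2\ell$ and
$\frac12$, and
\begin{align*}
\E|Z-Z'|&=\frac2{4^\ell}\sum_{j=1}^{\ell}j\binom{2\ell}{\ell+j}
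=\frac{2\ell}{4^\ell}\sum_{j=1}^{\ell}
\left[\binom{2\ell-1}{\ell+j-1}-\binom{2\ell-1}{\ell+j}\right]\\
&=\frac{2\ell}{4^\ell}\binom{2\ell-1}{\ell}=\ell\gamma_\ell .
\end{align*}
This is de Moivre's classical formula for the mean deviation of a fair binomial
variable. The second statement follows because $\Hyp(n,\lfloor n/2\rfloor,\ell)$
converges, on the finite set $\{0,\dots,\ell\}$, to the binomial distribution with
parameters $\ell$ and $\frac12$.
\end{proof}

\end{document}
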